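# ON THE EXPLICIT EXPRESSION OF CLARKE STATIONARITY FOR MATHEMATICAL PROGRAMS WITH SYMMETRIC CONE COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For mathematical programs with symmetric cone complementarity constraints (SCMPCC), C-stationarity is derived from Clarke's optimality condition for the equation \(G-\Pi_K(G-H)=0\). It is then stated as an inequality \(\langle a,b\rangle\ge0\) between the biactive blocks of the multipliers. We ask to what extent the inequality expresses the condition from which it is derived. For an irreducible cone, it describes exactly the closure of the set of pairs \((a,b)\) that satisfy Clarke's condition after \(H\) is replaced by \(tH\) for some \(t>0\). For real, complex or quaternionic semidefinite cones, such a \(t\) exists if and only if \(\langle a,b\rangle>0\) or \(ab\) is nilpotent. For prescribed \(t\), however, deciding Clarke's condition is strongly NP-hard over each of these three families. This holds under SCMPCC-LICQ, with the multipliers given, and with an inverse polynomial tolerance. The reason is geometric. For even \(n\), the generalized Jacobian at zero of the projection onto the real \(n\times n\) semidefinite cone, applied to one explicit matrix, has an exposed face affinely isomorphic to the cut polytope.

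*2020 Mathematics Subject Classification.* Primary: 90C33, 90C46; Secondary: 49J52, 90C60.

*Key words and phrases.* Symmetric cone complementarity constraints, C-stationary point, generalized Jacobian, cut polytope, NP-hardness.

## 1. Introduction.

We study first order conditions for the problem

\[
\text{(SCMPCC)}\qquad
\begin{aligned}
\min_{z\in\mathbb R^d}\quad & f(z)\\
\text{s.t.}\quad & g(z)\le0,\quad h(z)=0,\\
& G(z)\in K,\quad H(z)\in K,\quad \langle G(z),H(z)\rangle=0.
\end{aligned}
\]

Here \(f,g,h,G,H\) are continuously differentiable, \(G\) and \(H\) take values in a Euclidean Jordan algebra \(\mathbb V\), and \(K\) is its cone of squares. The model includes programs with ordinary, second-order cone and semidefinite complementarity constraints (MPCC, SOCMPCC and SDCMPCC).

The last line of constraints is equivalent to \(G(z)-\Pi_K(G(z)-H(z))=0\), see [7, Proposition 6]. Clarke's multiplier rule for this equation gives a stationarity condition that involves the generalized Jacobian \(\partial\Pi_K\). For MPCC, it reduces to the sign conditions of Scheel and Scholtes [17]. For SDCMPCC, Ding, Sun and Ye [3] deduced from it the explicit condition that is now called C-stationarity. An inequality of the same form is used in the recent algorithmic work [16]. For general symmetric cones, Yan and Fukushima [21] and Zhang, Zhang and Wu [22] proved that smoothing methods converge to C-stationary points.

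The paper [22] defines C-stationarity twice. Its Definition 3.1 is Clarke's condition. Its Definition 3.2, offered as the explicit expression of the first, consists of linear equations and an inequality \(\langle a,b\rangle\ge0\), where \(a,b\) are the biactive blocks of the multipliers. It is shown there that the first implies the second. This leaves a natural question: in what sense is the converse true, and does Clarke's condition have an exact explicit expression at all?

A simple example shows that the converse can fail as soon as the biactive rank is two. It also shows that Clarke's condition can change when \(H\) is replaced by \(tH\), although the feasible set does not. We obtain the following answers.

1. **If the scale \(t\) is free, the inequality is exact up to its boundary** (Theorem 3.5). For irreducible \(K\), every pair with \(\langle a,b\rangle>0\) satisfies Clarke's condition for some \(t>0\). We also determine the admissible pairs with \(\langle a,b\rangle=0\). In the real, complex and quaternionic matrix algebras they are those for which \(ab\) is nilpotent. For reducible \(K\), one uses one scale and one inequality per irreducible factor.

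2. **If the scale is fixed, Clarke's condition contains the cut polytope** (Theorem 4.3). Let \(n\) be even and let \(S\) be the centered, normalized addition table of \(\mathbb Z/n\mathbb Z\). For the real semidefinite cone, the convex set \(\partial\Pi_K(0)S\) has an exposed face affinely isomorphic to the cut polytope on \(n\) vertices. Hence its semidefinite lifts have size \(2^{\Omega(n^{2/13})}\).

3. **If the scale is fixed, Clarke's condition has no polynomial time test unless P = NP** (Theorem 4.7). This holds for real, complex and quaternionic semidefinite cones of growing order. It holds even for a linear objective, with no constraint except complementarity, and with an inverse polynomial tolerance.

The generalized Jacobian of \(\Pi_K\) was described by Malick and Sendov [13] for the semidefinite cone, and by Sun and Sun [19] and Kong, Tunçel and Xiu [11] for symmetric cones. These works give generators of a convex hull, but no test for the stationarity condition.

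The closest hardness result we know is due to Hou, Peng and Ding [9]. They reduce the maximum cut problem to projection onto the semidefinite complementarity set, which is a global optimization problem. Our problem is to check a first order condition at a given point with known, unique multipliers. Tian and So [20] proved hardness of stationarity tests for piecewise affine functions whose combinatorial structure is part of the input. Here the nonsmooth map is the fixed projection \(\Pi_K\), and its generalized Jacobian is seen only through its action on a single matrix. The main difficulty is to find a hard structure in so little data.

Section 2 collects the tools. Section 3 compares the two conditions when the scale is free. Section 4 treats a fixed scale.

We write \(\operatorname{conv}\) for the convex hull, \(d(x,C)\) for the distance from \(x\) to \(C\), and \(\mathcal J\) for the Jacobian. For matrices, \(\|\cdot\|\) is the Frobenius norm, \(\|\cdot\|_2\) is the spectral norm, and \(\odot\) is the entrywise product.

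## 2. Preliminaries.

### 2.1. Background in nonsmooth analysis and combinatorial optimization.

For a locally Lipschitz map \(F\), the generalized Jacobian \(\partial F(x)\) is the convex hull of all limits of \(\mathcal JF(x^k)\), where \(x^k\to x\) through points of differentiability. If \(x\) is a local minimizer of \(\langle\sigma,F(\cdot)\rangle-\langle b,\cdot\rangle\), then \(b=V^*\sigma\) for some \(V\in\partial F(x)\), by [2, Proposition 2.3.2 and Theorem 2.6.6].

Let \(\mathbb F\) be \(\mathbb R\), \(\mathbb C\) or the quaternions \(\mathbb H\). Put

\[
\mathrm{CUT}_n(\mathbb F):=\operatorname{conv}\{qq^*\mid q\in\mathbb F^n,\ |q_k|=1\text{ for all }k\}.
\]

The set \(\mathrm{CUT}_n(\mathbb R)\) is the cut polytope. A *semidefinite lift of size \(m\)* of a convex set represents it as an affine image of an affine section of the cone of \(m\times m\) real positive semidefinite matrices.

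**Theorem 2.1.** (Lee, Raghavendra and Steurer [12]) *Every semidefinite lift of \(\mathrm{CUT}_n(\mathbb R)\) has size \(2^{\Omega(n^{2/13})}\).*

We also use the following NP-complete form of SET SPLITTING [6, problem SP4]. The input is a list of triples \(C=(i,j,k)\) from \(\{1,\dots,N\}\), with repeated indices allowed. The question is whether some \(s\in\{\pm1\}^N\) satisfies \(s_C:=s_i+s_j+s_k\in\{\pm1\}\) for every \(C\).

### 2.2. Euclidean Jordan algebras and the generalized Jacobian of the projection.

Our reference is [4]. We equip \(\mathbb V\) with the trace inner product and denote its identity by \(e\). Every \(x\in\mathbb V\) has a spectral decomposition \(x=\sum_i\lambda_ic_i\) with respect to a Jordan frame \(\{c_i\}\). The frame splits \(\mathbb V\) into orthogonal Peirce spaces \(\mathbb V_{ij}=\mathbb V_{ji}\), and \(y_{ij}\) denotes the component of \(y\) in \(\mathbb V_{ij}\). We put \(x_+:=\Pi_K(x)\) and \(x_-:=\Pi_K(-x)\). We call \(x\) *indefinite* if \(x\notin K\cup(-K)\).

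The algebra is a direct sum of simple ideals \(\mathbb V^\ell\), and \(K\) is the product of the corresponding irreducible cones. In a simple algebra every \(\mathbb V_{ij}\) is nonzero, and \(\bigoplus_{i,j\in\beta}\mathbb V_{ij}\) is a simple subalgebra for every nonempty index set \(\beta\). The simple algebras are the algebras of second-order cones, the algebras \(\mathcal H_n(\mathbb F)\) of Hermitian \(n\times n\) matrices, and one exceptional algebra of dimension 27.

**Theorem 2.2.** ([11, 19], see also [22, Theorem 2.10]) *Let \(x=\sum_i\lambda_ic_i\), \(\beta=\{i\mid\lambda_i=0\}\) and \(\mathbb B=\bigoplus_{i,j\in\beta}\mathbb V_{ij}\). Then \(\Pi_K\) is differentiable at \(x\) if and only if \(\beta=\emptyset\). An operator belongs to \(\partial\Pi_K(x)\) if and only if it acts on each \(\mathbb V_{ij}\) with \((i,j)\notin\beta\times\beta\) as multiplication by*

\[
\frac{\max\{\lambda_i,0\}+\max\{\lambda_j,0\}}{|\lambda_i|+|\lambda_j|},
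\]

*and acts on \(\mathbb B\) as an element of \(\partial\Pi_{K\cap\mathbb B}(0)\). Moreover, \(\partial\Pi_K(x)\) is the product of the generalized Jacobians for the simple ideals.*

Call \(x\) *regular* if \(\lambda_i+\lambda_j\ne0\) for all \(i,j\), including \(i=j\). For regular \(x\), let \(P_x\) be the orthogonal projection onto \(\bigoplus_{\lambda_i+\lambda_j>0}\mathbb V_{ij}\). Let \(\mathcal P\) be the set of these projections.

The set \(\mathcal P\) contains \(0\) and \(I\), and \(I-P_x=P_{-x}\). For a primitive idempotent \(c\), the choice \(x=c-2(e-c)\) gives

\[
P_xy=\langle c,y\rangle c. \tag{1}
\]

The next lemma is a form of the descriptions in [11, 13].

**Lemma 2.3.** *The set \(\mathcal P\) is compact, and \(\partial\Pi_K(0)=\operatorname{conv}\mathcal P\).*

**Proof.** The Jordan frames form a compact set and there are finitely many sign patterns, so \(\mathcal P\) is compact. Since \(\Pi_K\) is positively homogeneous, \(\partial\Pi_K(0)\) is the closed convex hull of the operators \(\mathcal J\Pi_K(x)\) with \(x\) invertible.

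For such \(x\), the element \(x_\theta=(1-\theta)x_+-\theta x_-\) is regular for all but finitely many \(\theta\in(0,1)\). If \(\lambda_i>0>\lambda_j\), then \(P_{x_\theta}\) fixes \(\mathbb V_{ij}\) for \(\theta<\lambda_i/(\lambda_i+|\lambda_j|)\) and annihilates it for larger \(\theta\). Theorem 2.2 therefore gives

\[
\mathcal J\Pi_K(x)=\int_0^1P_{x_\theta}\,d\theta\in\operatorname{conv}\mathcal P.
\]

Conversely, if \(x\) is regular, then \(\mathcal J\Pi_K(x^{2k+1})\to P_x\) as \(k\to\infty\). □

We also need a known rank-one decomposition, see [18] for matrices and [5] for Jordan algebras.

**Lemma 2.4.** *Let \(\mathbb V\) be simple and \(w\in\mathbb V\). Every \(x\in K\cap w^\perp\) is a nonnegative combination of primitive idempotents in \(w^\perp\).*

**Proof.** The pointed closed cone \(K\cap w^\perp\) is generated by its extreme rays. An element of \(K\) of rank at least two lies in the relative interior of a face of dimension at least three. The span of this face meets \(w^\perp\) in dimension at least two. Hence such an element does not generate an extreme ray of \(K\cap w^\perp\). □

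## 3. Clarke stationary condition and C-stationary condition.

Let \(t=(t_\ell)\) be a vector of positive numbers, one for each simple ideal. It acts on \(\mathbb V\) by multiplying \(\mathbb V^\ell\) by \(t_\ell\). For every such \(t\), the complementarity constraint is equivalent to

\[
G(z)-\Pi_K(G(z)-tH(z))=0. \tag{2}
\]

Fix a feasible point \(\bar z\), and consider multipliers \((\sigma^g,\sigma^h,\sigma^G,\sigma^H)\) with

\[
\begin{gathered}
\nabla f(\bar z)+\mathcal Jg(\bar z)^*\sigma^g+\mathcal Jh(\bar z)^*\sigma^h+\mathcal JG(\bar z)^*\sigma^G+\mathcal JH(\bar z)^*\sigma^H=0,\\
\sigma^g\ge0,\qquad\langle\sigma^g,g(\bar z)\rangle=0.
\end{gathered} \tag{3}
\]

A multiplier \(\sigma\) for (2) contributes \(\sigma^G=(I-V)\sigma\) and \(\sigma^H=tV\sigma\), where \(V\) is a generalized Jacobian of \(\Pi_K\). Eliminating \(\sigma\) gives the following condition.

**Definition 3.1.** The point \(\bar z\) is *Clarke stationary at scale \(t\)* if there are multipliers satisfying (3) and

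\[
\sigma^H=V(t\sigma^G+\sigma^H)\quad\text{for some }V\in\partial\Pi_K(G(\bar z)-tH(\bar z)). \tag{4}
\]

When all \(t_\ell=1\), this is [22, Definition 3.1]. Write \(G(\bar z)-H(\bar z)=\sum_i\lambda_ic_i\), and let \(\alpha,\beta,\gamma\) index the positive, zero and negative eigenvalues. Let \(\mathbb B_\ell=\mathbb V^\ell\cap\bigoplus_{i,j\in\beta}\mathbb V_{ij}\) be the biactive algebra of the \(\ell\)-th factor. It is simple or zero. Let \(a_\ell,b_\ell\) be the components of \(\sigma^G,\sigma^H\) in \(\mathbb B_\ell\).

**Definition 3.2.** A *weak multiplier* is a solution of (3) such that

\[
\begin{aligned}
&\sigma^G_{ij}=0&&(i\in\alpha,\ j\in\alpha\cup\beta),\\
&\sigma^H_{ij}=0&&(i\in\gamma,\ j\in\beta\cup\gamma),\\
&\lambda_i\sigma^G_{ij}=|\lambda_j|\sigma^H_{ij}&&(i\in\alpha,\ j\in\gamma).
\end{aligned} \tag{5}
\]

The point \(\bar z\) is *C-stationary* if some weak multiplier satisfies \(\sum_\ell\langle a_\ell,b_\ell\rangle\ge0\).

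This is [22, Definition 3.2]. SCMPCC-LICQ [22, Definition 3.3] requires that the homogeneous linear system underlying (3) and (5), with \(\sigma^g\) supported on the active inequalities, have only the zero solution. Under this condition there is at most one weak multiplier.

For an algebra \(\mathbb V\) with cone \(K\), define

\[
\mathcal C(\mathbb V):=\{(a,b)\in\mathbb V\times\mathbb V\mid b\in\partial\Pi_K(0)(a+b)\}.
\]

This set is invariant under multiplication by real scalars. It is also invariant under \((a,b)\mapsto(b,a)\), because \(I-\partial\Pi_K(0)=\partial\Pi_K(0)\).

**Lemma 3.3.** *Condition (4) holds if and only if (5) holds and \((t_\ell a_\ell,b_\ell)\in\mathcal C(\mathbb B_\ell)\) for every \(\ell\).*

**Proof.** We may work in one simple ideal. The element \(G(\bar z)-tH(\bar z)\) has the frame \(\{c_i\}\), with the negative eigenvalues multiplied by \(t\). Apply Theorem 2.2. The Peirce spaces on which \(V\) acts as \(1\) or \(0\) give the first two lines of (5). For \(i\in\alpha\) and \(j\in\gamma\), condition (4) reads

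\[
(\lambda_i+t|\lambda_j|)\sigma^H_{ij}=\lambda_i(t\sigma^G_{ij}+\sigma^H_{ij}),
\]

which is the third line. The component in the biactive algebra gives the remaining condition. □

The next lemma is where simplicity of the algebra matters.

**Lemma 3.4.** *Let \(\mathbb V\) be simple and let \(b\in\mathbb V\) be indefinite. If \(\langle w,c\rangle\langle b,c\rangle\ge0\) for every primitive idempotent \(c\), then \(w=\kappa b\) for some \(\kappa\ge0\).*

**Proof.** Let \(x\in K\) satisfy \(\langle b,x\rangle>0\), and put \(\delta=\langle b,x\rangle/\langle e,x\rangle\). Apply Lemma 2.4 to \(b-\delta e\). It writes \(x\) as a nonnegative combination of primitive idempotents \(c\) with \(\langle b,c\rangle=\delta>0\). Hence \(\langle w,x\rangle\ge0\). In the same way, \(x\in K\) and \(\langle b,x\rangle<0\) imply \(\langle w,x\rangle\le0\).

By continuity, \(w\) is orthogonal to \(b^\perp\cap\operatorname{int}K\). Since \(b\) is indefinite, this is a nonempty open subset of \(b^\perp\). Thus \(w=\kappa b\), and the first paragraph gives \(\kappa\ge0\). □

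**Theorem 3.5.** *Let \(\mathbb V\) be simple and \(a,b\in\mathbb V\).*

*(a) If \(\langle a,b\rangle<0\), then \((ta,b)\notin\mathcal C(\mathbb V)\) for every \(t>0\).*

*(b) If \(\langle a,b\rangle>0\), then \((ta,b)\in\mathcal C(\mathbb V)\) for some \(t>0\). More precisely, this holds for all small \(t\) if \(b\) is indefinite, for all large \(t\) if \(a\) is indefinite, and for all \(t\) if neither is indefinite.*

*(c) If \(\langle a,b\rangle=0\) and \(t>0\), then \((ta,b)\in\mathcal C(\mathbb V)\) if and only if \(Pa=0\) and \(Pb=b\) for some \(P\in\mathcal P\). In \(\mathcal H_n(\mathbb F)\), this holds if and only if the matrix \(ab\) is nilpotent.*

**Proof.** Put \(\sigma=ta+b\). Every \(P\sigma\) with \(P\in\mathcal P\) lies on the sphere with center \(\sigma/2\) and radius \(\|\sigma\|/2\). Also

\[
t\langle a,b\rangle=\|\sigma/2\|^2-\|b-\sigma/2\|^2.
\]

Lemma 2.3 now gives (a), which is the implication proved in [3, 22].

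If \(\langle a,b\rangle=0\), then \(b\) lies on this sphere. By strict convexity of the ball, \(b\in\partial\Pi_K(0)\sigma\) if and only if \(b=P\sigma\) for a single \(P\in\mathcal P\). This is equivalent to \(Pb=b\) and \(Pa=0\), which proves the first part of (c).

In \(\mathcal H_n(\mathbb F)\), suppose that \(P_xa=0\) and \(P_xb=b\), and use an eigenbasis of \(x\). Then \(a_{ij}b_{jk}\ne0\) implies \(\lambda_i+\lambda_j<0<\lambda_j+\lambda_k\), and so \(\lambda_i<\lambda_k\). Thus \(ab\) is strictly triangular in a suitably ordered basis.

For the converse we use induction on \(n\), the case \(n=1\) being clear. If \(ab\) is nilpotent, then \(a\) or \(b\) is singular. Exchanging \(a\) with \(b\) and \(x\) with \(-x\), we may assume that \(a=\operatorname{diag}(0,a')\) in some orthonormal basis. Let \(b'\) be the corresponding lower block of \(b\). The matrix \(ab\) is block triangular with diagonal blocks \(0\) and \(a'b'\), so \(a'b'\) is nilpotent. Choose \(x'\) for \((a',b')\) by induction, and take \(x=\operatorname{diag}(M,x')\) with \(M>\|x'\|_2\).

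It remains to prove (b). Suppose first that \(b\) is indefinite, and that \((t_ka,b)\notin\mathcal C(\mathbb V)\) for a sequence \(t_k\downarrow0\). Then \(t_ka\notin\partial\Pi_K(0)(t_ka+b)\). By separation, there are unit vectors \(w_k\) such that

\[
t_k\langle w_k,a\rangle<\langle w_k,P(t_ka+b)\rangle\qquad\text{for all }P\in\mathcal P.
\]

Let \(w\) be an accumulation point of \(\{w_k\}\). The choice \(P=0\) gives \(\langle w,a\rangle\le0\). The projections (1) give \(\langle w,c\rangle\langle b,c\rangle\ge0\) for every primitive idempotent \(c\). By Lemma 3.4, \(w=\kappa b\), and \(\kappa>0\) because \(\|w\|=1\). This contradicts \(\langle a,b\rangle>0\).

The case of indefinite \(a\) follows, since \((ta,b)\in\mathcal C(\mathbb V)\) if and only if \((t^{-1}b,a)\in\mathcal C(\mathbb V)\).

If neither element is indefinite, then both belong to \(K\) or both belong to \(-K\). We may assume the former. The function

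\[
x\mapsto\langle ta+b,\Pi_K(x)\rangle-\langle b,x\rangle=t\langle a,x_+\rangle+\langle b,x_-\rangle
\]

is minimized at \(0\). Hence \(b\in\partial\Pi_K(0)(ta+b)\). □

**Corollary 3.6.** *If \(\bar z\) has a weak multiplier with \(\langle a_\ell,b_\ell\rangle>0\) whenever \(\mathbb B_\ell\ne\{0\}\), then \(\bar z\) is Clarke stationary at some scale. More generally, the closure of the set of pairs \((\sigma^G,\sigma^H)\) that satisfy (4) for some \(t\) is given exactly by (5) and the inequalities \(\langle a_\ell,b_\ell\rangle\ge0\) for all \(\ell\).*

**Proof.** Combine Lemma 3.3 and Theorem 3.5. For the closure, note that \((0,0)\in\mathcal C(\mathbb B_\ell)\). Any other pair with \(\langle a,b\rangle\ge0\) is the limit, as \(\varepsilon\downarrow0\), of the pairs \((a+\varepsilon b,b+\varepsilon a)\), whose inner products are positive. □

**Example 1.** For MPCC, each nonzero biactive algebra is \(\mathbb R\), and \(\mathcal C(\mathbb R)=\{(a,b)\mid ab\ge0\}\). So the scale plays no role.

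This is special to rank one. In a simple algebra of rank at least two, take

\[
b=\tfrac12c_1-\tfrac18c_2,\qquad a=e-b.
\]

Then \(\langle a,b\rangle=7/64>0\). But \(Pe\in K\) for every \(P\in\mathcal P\), whereas \(b\notin K\). Thus \((a,b)\notin\mathcal C(\mathbb V)\), although \((ta,b)\in\mathcal C(\mathbb V)\) for all small \(t>0\).

**Example 2.** For the second-order cone in \(\mathbb R^m\), \(m\ge3\), put \(J=\operatorname{diag}(1,-1,\dots,-1)\). The set \(\mathcal P\) consists of \(0\), \(I\), \(uu^T\) and \(I-uu^T\), where \(\|u\|=1\) and \(u^TJu=0\). Apply Lemma 2.4 in \(\mathcal H_m(\mathbb R)\). It follows that \((a,b)\in\mathcal C(\mathbb V)\) if and only if there are \(\theta\in[0,1]\) and \(Z_1,Z_2\succeq0\) with

\[
\begin{gathered}
b=(Z_1+\theta I-Z_2)(a+b),\qquad \langle J,Z_1\rangle=\langle J,Z_2\rangle=0,\\
\operatorname{tr}Z_1\le1-\theta,\qquad \operatorname{tr}Z_2\le\theta.
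\end{gathered}
\]

For SOCMPCC, Clarke's condition on a given multiplier is therefore a small semidefinite feasibility problem.

**Example 3.** For \(a,b\in\mathcal H_n(\mathbb F)\), consider the SDCMPCC

\[
(P_{a,b})\qquad\min_{G,H}\ -\langle a,G\rangle-\langle b,H\rangle\quad\text{s.t.}\quad G\succeq0,\ H\succeq0,\ \langle G,H\rangle=0.
\]

SCMPCC-LICQ holds at the origin, and the weak multiplier there is \((a,b)\). The origin is Clarke stationary at some scale if and only if

\[
\langle a,b\rangle>0\quad\text{or}\quad(ab)^n=0.
\]

For rational data, this can be checked in polynomial time.

## 4. Clarke stationarity at a fixed scale.

We now fix \(t=1\); any other prescribed scale is reduced to this one by rescaling \(a\). Throughout this section \(\mathbb V=\mathcal H_n(\mathbb F)\), \(\langle Y,Z\rangle=\operatorname{Re}\operatorname{tr}(YZ)\), and \(n\ge2\) is even. Standard coordinates are indexed by \(0,\dots,n-1\).

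Let \(x=Q\operatorname{diag}(\lambda)Q^*\) be regular, with \(Q\) unitary and \(\lambda_0\ge\dots\ge\lambda_{n-1}\). Then \(2P_x-I\) is the self-adjoint isometry

\[
U_{Q,\Omega}Y:=Q\big(\Omega\odot(Q^*YQ)\big)Q^*,\qquad\Omega_{ij}=\operatorname{sign}(\lambda_i+\lambda_j).
\]

We call a matrix \(\Omega\) that arises in this way a *staircase*. It is symmetric, its entries are \(\pm1\), and its rows are nonincreasing. Replacing the four unitary factors one at a time gives

\[
\|U_{Q,\Omega}Y-U_{Q',\Omega}Y\|\le4\|Q-Q'\|_2\|Y\|. \tag{6}
\]

Define

\[
\mathcal D(\sigma):=2\,\partial\Pi_K(0)\sigma-\sigma=\operatorname{conv}\{U_{Q,\Omega}\sigma\mid Q\text{ unitary},\ \Omega\text{ a staircase}\}.
\]

This is a compact convex set, symmetric about \(0\). The origin is Clarke stationary for \((P_{a,b})\) if and only if

\[
b-a\in\mathcal D(a+b). \tag{7}
\]

### 4.1. The addition table of \(\mathbb Z/n\mathbb Z\).

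We shall take \(a+b\) to be the matrix \(S=S_n\) defined by

\[
S_{ij}=\omega_{(i+j)\bmod n},\qquad\omega_m=\frac{2m-n+1}{n^2}.
\]

Put \(u=n^{-1/2}(1,\dots,1)^T\), \(E=I-uu^T\) and \(W=\operatorname{diag}(\omega)\). Then

\[
Su=0,\qquad \operatorname{tr}S=-1/n,\qquad\nu:=\|S\|^2=\tfrac13(1-n^{-2}).
\]

Let \(\Omega^+\) be the staircase whose entry is \(+1\) exactly when \(i+j\le n-1\). It comes from \(\lambda_i=n-\frac12-2i\), and it records whether adding \(i\) and \(j\) produces a carry. Checking the two cases gives

\[
\Omega^+_{ij}=\frac1n+n(S_{ij}-\omega_i-\omega_j).
\]

Consequently

\[
E\Omega^+E=nS,\qquad T:=\Omega^+\odot S=\frac1nS+n(S\odot S-WS-SW). \tag{8}
\]

The use of cyclic structure to analyze triangular sign patterns is familiar from work on Hadamard multiplier norms, see [14].

**Lemma 4.1.** *There is a real orthogonal matrix \(\Phi\), with \(u\) as one column, that diagonalizes \(S\). The eigenvalues of \(S\) differ pairwise by at least \(2n^{-3}\), and \(\|S\|_2\ge1/\pi\). Every off-diagonal entry of \(\widehat T:=\Phi^TT\Phi\) has absolute value at least \(n^{-6}\).*

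**Proof.** Put \(\theta_k=\pi k/n\). For \(k\not\equiv0\pmod n\), summation of the differentiated geometric series gives

\[
\sum_m\omega_me^{\mathrm i\theta_k(2m+1)}=\frac{-\mathrm i}{n\sin\theta_k},\qquad
\sum_m\omega_m^2e^{\mathrm i\theta_k(2m+1)}=\frac{2\cos\theta_k}{n^3\sin^2\theta_k}. \tag{9}
\]

Let \(\psi_k(j)=\exp\big(\mathrm i\theta_k(2j+\tfrac12)+\mathrm i\tfrac\pi4\big)\). For any matrix of the form \(A_{ij}=A_{(i+j)\bmod n}\), a change of the summation index gives

\[
A\psi_k=\mathrm i\Big(\sum_mA_me^{\mathrm i\theta_k(2m+1)}\Big)\overline{\psi_k}. \tag{10}
\]

For \(-n/2\le k<n/2\), define the unit vector \(\phi_k=\kappa_k\operatorname{Re}\psi_k\). Here \(\kappa_k=\sqrt{2/n}\), except that \(\kappa_{-n/2}=\sqrt{1/n}\). Note that \(\phi_0=u\) and \(\operatorname{Im}\psi_k=\operatorname{Re}\psi_{-k}\). By (9) and (10),

\[
S\phi_k=\mu_k\phi_k,\qquad\mu_0=0,\qquad\mu_k=\frac1{n\sin\theta_k}\quad(k\ne0).
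\]

In particular \(\|S\|_2=1/(n\sin(\pi/n))\ge1/\pi\). For \(1\le k<l\le n/2\),

\[
\frac1{\sin\theta_k}-\frac1{\sin\theta_l}\ge\sin\theta_l-\sin\theta_k\ge1-\cos\frac\pi n\ge\frac2{n^2}.
\]

Since every nonzero eigenvalue has absolute value at least \(1/n\), it follows that

\[
|\mu_k-\mu_l|\ge2n^{-3}\quad(k\ne l),\qquad|\mu_k+\mu_l|\ge2n^{-3}\quad(k\ne-l). \tag{11}
\]

Hence the \(\phi_k\) form an orthonormal basis. We take them as the columns of \(\Phi\).

By (9) and (10), the matrix \(S\odot S\) maps \(\phi_0\) to a multiple of \(\phi_0\) and annihilates \(\phi_{-n/2}\). For \(0<|k|<n/2\), it maps \(\phi_k\) to \(2\cos\theta_k(n^3\sin^2\theta_k)^{-1}\phi_{-k}\). For these \(k\), equation (8) yields

\[
\widehat T_{k,-k}=\frac{2\cos\theta_k}{n^2\sin^2\theta_k}\ge\frac4{n^3}.
\]

For \(l\ne\pm k\), equation (8) yields \(\widehat T_{kl}=-n(\mu_k+\mu_l)\phi_k^TW\phi_l\). The first formula in (9) implies, for \(m\not\equiv0\pmod n\),

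\[
\sum_j\omega_je^{\mathrm i\theta_m(2j+1/2)}=-\frac1{2n}\Big(\frac1{\cos(\theta_m/2)}+\frac{\mathrm i}{\sin(\theta_m/2)}\Big).
\]

Apply this with \(m=k-l\) and \(m=k+l\). The product formula for cosines gives

\[
\begin{aligned}
\phi_k^TW\phi_l&=\frac{\kappa_k\kappa_l}{4n}\Big(\frac1{\sin(\theta_{k+l}/2)}-\frac1{\cos(\theta_{k-l}/2)}\Big)\\
&=\frac{\kappa_k\kappa_l}{2n}\cdot\frac{\sin(\frac\pi4-\frac{\theta_k}2)\sin(\frac\pi4-\frac{\theta_l}2)}{\sin(\theta_{k+l}/2)\cos(\theta_{k-l}/2)}.
\end{aligned}
\]

Both angles in the numerator belong to \([\pi/(2n),\pi/2]\), so both sines are at least \(1/n\). Thus \(|\phi_k^TW\phi_l|\ge1/(2n^4)\). Together with (11), this gives \(|\widehat T_{kl}|\ge n^{-6}\). □

### 4.2. A face isomorphic to the cut polytope.

We maximize \(u^TYu\) over \(Y\in\mathcal D(S)\). The following identity makes it possible to solve this nonconvex problem over all bases and all staircases at once. For a probability vector \(p\), write \(\mathsf E\) and \(\operatorname{Var}\) for the mean and variance with weights \(p\).

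**Lemma 4.2.** *Let \(\Omega\) be a staircase and \(v\in\mathbb R^n\) a unit vector. Put*

\[
p_i=v_i^2,\qquad r=\Omega p,\qquad\rho_i=\sum_{j>i}p_j-\sum_{j<i}p_j,
\]

*and let \(N=(I-vv^T)(\Omega\odot vv^T)(I-vv^T)\). Then*

\[
\|N\|^2=\frac13\Big(1-\sum_ip_i^3\Big)-\operatorname{Var}(r-\rho). \tag{12}
\]

**Proof.** The matrix \(\Omega\odot vv^T\) has norm one and maps \(v\) to \((v_ir_i)_i\). Hence

\[
\|N\|^2=1-2\mathsf Er^2+(\mathsf Er)^2.
\]

Since the rows of \(\Omega\) are nonincreasing,

\[
1-\Omega_{ij}\Omega_{ik}=\operatorname{sign}(k-j)(\Omega_{ij}-\Omega_{ik}).
\]

Multiply by \(p_ip_jp_k\), sum, and use the symmetry of \(\Omega\). This gives \(1-\mathsf Er^2=2\mathsf E(r\rho)\).

The numbers \(\rho_i\) are the midpoints of a partition of \([-1,1]\) into intervals of lengths \(2p_i\). Integrating \(s\) and \(s^2\) over this partition gives \(\mathsf E\rho=0\) and \(\mathsf E\rho^2=\frac13(1-\sum_ip_i^3)\). Therefore

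\[
\operatorname{Var}(r-\rho)=2\mathsf Er^2-1+\mathsf E\rho^2-(\mathsf Er)^2=\mathsf E\rho^2-\|N\|^2.\qquad\square
\]

Define

\[
\Lambda(X):=\Phi(\widehat T\odot X)\Phi^T,\qquad\mathcal Z:=\Lambda(\mathrm{CUT}_n(\mathbb F)).
\]

By Lemma 4.1, any two Hermitian matrices \(X,X'\) with unit diagonal satisfy

\[
\|\Lambda(X)-\Lambda(X')\|\ge n^{-6}\|X-X'\|. \tag{13}
\]

**Theorem 4.3.** *Let \(n\) be even. The maximum of \(u^TYu\) over \(Y\in\mathcal D(S)\) is \(\nu\), and the set of maximizers is \(\mathcal Z\). This exposed face is affinely isomorphic to \(\mathrm{CUT}_n(\mathbb F)\). Moreover,*

\[
d(Y,\mathcal Z)\le10n^5\sqrt{\nu-u^TYu}\qquad\text{for all }Y\in\mathcal D(S). \tag{14}
\]

**Proof.** Let \(q\in\mathbb F^n\) have entries of modulus one, and put \(Z_q=\Phi\operatorname{diag}(q)\Phi^T\). This unitary matrix commutes with \(S\). Hence

\[
U_{Z_q,\Omega^+}S=Z_qTZ_q^*=\Lambda(qq^*), \tag{15}
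\]

and \(\mathcal Z\subset\mathcal D(S)\). For every \(X\) with unit diagonal, (8) and \(S=ESE\) give

\[
u^T\Lambda(X)u=u^TTu=\tfrac1n\langle\Omega^+,S\rangle=\nu. \tag{16}
\]

The affine isomorphism follows from (13). It remains to prove that \(u^TYu\le\nu\) and that (14) holds. The distance to \(\mathcal Z\) is convex and the square root is concave, so it suffices to treat \(Y=U_{Q,\Omega}S\). Put \(\delta=\nu-u^TYu\).

*Step 1: the weights are nearly uniform.* Multiplying the columns of \(Q\) on the right by unit scalars does not change \(U_{Q,\Omega}\). We may thus assume that \(v=Q^*u\) is real and nonnegative. With \(N\) as in Lemma 4.2, put

\[
M:=E\,U_{Q,\Omega}(uu^T)\,E=QNQ^*.
\]

Since \(U_{Q,\Omega}\) is self-adjoint and \(S=ESE\), we have \(u^TYu=\langle M,S\rangle\). Then (12) gives

\[
2\delta=\|M-S\|^2+\frac13\Big(\sum_ip_i^3-n^{-2}\Big)+\operatorname{Var}(r-\rho). \tag{17}
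\]

The middle term is controlled by

\[
\sum_ip_i^3-n^{-2}=\sum_i\Big(p_i-\frac1n\Big)^2\Big(p_i+\frac2n\Big)\ge\frac2{n^2}\|v-u\|^2.
\]

Thus \(\delta\ge0\), \(\|M-S\|\le\sqrt{2\delta}\), and \(\eta:=\|v-u\|\le n\sqrt{3\delta}\).

Let \(R\) be the real plane rotation with \(Ru=v\), and put \(Q'=QR\). Then \(Q'u=u\) and \(\|Q'-Q\|_2=\eta\). Define

\[
M':=E\,U_{Q',\Omega}(uu^T)\,E=\tfrac1nQ'E\Omega EQ'^*.
\]

By (6),

\[
\tau:=\|M'-S\|\le\sqrt{2\delta}+4\eta\le8n\sqrt\delta.
\]

If \(\tau\ge n^{-4}\), then \(10n^5\sqrt\delta\ge5/4>2\sqrt\nu\ge\|Y-T\|\). Since \(T\in\mathcal Z\), inequality (14) holds in this case. From now on assume that \(\tau<n^{-4}\).

*Step 2: the staircase is \(\Omega^+\).* Apply Lemma 4.2 with \(u\) in place of \(v\). For these uniform weights,

\[
\operatorname{Var}(r-\rho)=\nu-\|M'\|^2\le2\sqrt\nu\,\tau<2n^{-4}.
\]

Let \(k_i\) be the number of entries \(+1\) in row \(i\) of \(\Omega\). Up to an additive constant, \(r_i-\rho_i\) equals \(\frac2n(k_i+i)\). A nonconstant integer vector has variance at least \(n^{-2}\) under uniform weights. Hence \(k_i+i\) is constant. Since \(k_0\le n\) and \(k_{n-1}\ge0\), the constant is \(n\) or \(n-1\).

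If it is \(n-1\), then \(\Omega\) is \(-\Omega^+\) with the order of the rows and columns reversed. By (8), \(M'\) is then unitarily similar to \(-S\). This gives \(2/n=\langle I,M'-S\rangle\le\sqrt n\,\tau\), which is impossible. Therefore \(\Omega=\Omega^+\) and \(M'=Q'SQ'^*\).

*Step 3: the basis is close to some \(Z_q\).* We now have \(\|Q'S-SQ'\|=\tau\). By the eigenvalue gap in Lemma 4.1, the off-diagonal part of \(\widehat Q=\Phi^TQ'\Phi\) has norm at most \(n^3\tau/2\). Choose unit scalars \(q_k\) with \(\widehat Q_{kk}=|\widehat Q_{kk}|q_k\). Since \(\widehat Q\) is unitary,

\[
\|Q'-Z_q\|^2=2\sum_k(1-|\widehat Q_{kk}|)\le2\sum_k(1-|\widehat Q_{kk}|^2)\le\tfrac12n^6\tau^2.
\]

Finally, (6) and (15) give

\[
\|Y-\Lambda(qq^*)\|\le4(\eta+n^3\tau)\sqrt\nu\le20n^4\sqrt\delta\le10n^5\sqrt\delta.\qquad\square
\]

**Corollary 4.4.** *For \(\mathbb F=\mathbb R\) and even \(n\), every semidefinite lift of \(\{b\mid(S_n-b,b)\in\mathcal C(\mathbb V)\}=\partial\Pi_K(0)S_n\) has size \(2^{\Omega(n^{2/13})}\).*

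**Proof.** This set is affinely isomorphic to \(\mathcal D(S_n)\). Adding the equation \(u^TYu=\nu\) to a lift of \(\mathcal D(S_n)\) gives a lift of \(\mathcal Z\) of the same size. Apply Theorems 4.3 and 2.1. □

### 4.3. Complexity of verifying Clarke stationarity.

The vertices of the face in Theorem 4.3 need not be rational. To obtain rational instances we use the standard device of shrinking toward an interior point and rounding, see [8]. This requires a ball inside \(\mathcal D(S)\).

**Lemma 4.5.** *The set \(\mathcal D(S)\) contains the ball of radius \(1/(850n)\) about \(0\).*

**Proof.** The set contains \(\pm S\). By (1), it also contains \(2(w^*Sw)ww^*-S\) for every unit vector \(w\). By convexity and symmetry, it contains \(\pm(w^*Sw)ww^*/\|w\|^4\) for every \(w\ne0\).

Let \(\mu=\|S\|_2\), and let \(\phi\) be a unit eigenvector for an eigenvalue of modulus \(\mu\). If \(\|y\|\le1/3\) and \(w=\phi\pm y\), then \(|w^*Sw|\ge2\mu/9\) and \(\|w\|\le4/3\). Hence \(\pm\frac\mu{15}ww^*\in\mathcal D(S)\). The identity

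\[
yy^*=\tfrac12(\phi+y)(\phi+y)^*+\tfrac12(\phi-y)(\phi-y)^*-\phi\phi^*
\]

now shows that \(\pm\frac\mu{30}yy^*\in\mathcal D(S)\). Thus \(\mathcal D(S)\) contains the trace-norm ball of radius \(\mu/270\ge1/850\), and the claim follows. □

Membership in the real cut polytope is NP-complete [1, 15]. We need a version with an inverse polynomial gap over all three scalar algebras, so we give a direct reduction. It uses the polynomial construction of limited independence due to Joffe [10].

**Lemma 4.6.** *There are an absolute constant \(c_0\) and a polynomial time algorithm with the following property. From an instance of SET SPLITTING it produces an even \(n\) and a rational \(X\in\mathcal H_n(\mathbb F)\), with unit diagonal and all \(|X_{kl}|\le1\), such that*

*(a) if the instance is solvable, then \(X\in\mathrm{CUT}_n(\mathbb F)\);*

*(b) otherwise, \(d(X,\mathrm{CUT}_n(\mathbb F))\ge n^{-c_0}\).*

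**Proof.** Let the instance have \(N\ge2\) variables. Put \(m=\lceil\log_2N\rceil\) and \(\epsilon=2^{-6m}>(2N)^{-6}\). Besides \(s\in\{\pm1\}^N\), introduce \(0/1\) variables \(y_C^+,y_C^-\) for each triple \(C\), and one more \(0/1\) variable \(w\). Consider the quadratic polynomial

\[
\Gamma=\sum_C\Big[(s_C-2y_C^++2y_C^-)^2-1+w(y_C^++y_C^-)\Big]-w.
\]

Each bracket is a nonnegative integer. If \(w=1\) and all brackets vanish, then \(s\) solves the instance. So if the instance is unsolvable, \(\Gamma\ge0\) at every assignment.

*The target moments.* We prescribe all moments of degree at most two as follows. Moments not involving \(w\) are those obtained when \(s\) is uniform and \(y_C^\pm\) is the indicator of \(s_C=\pm3\). Each depends on at most six coordinates of \(s\), so it is easy to compute. The remaining moments are

\[
\mathsf Ew=\epsilon,\qquad\mathsf E(ws_i)=\mathsf E(wy_C^\pm)=0.
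\]

These values assign \(\Gamma\) the mean \(-\epsilon\). For any two of the variables, they are the moments of a true distribution. Indeed, \(w\) can be taken independent of a given \(s_i\), or disjoint from a given \(y_C^\pm\).

Suppose that \(s^*\) solves the instance. Then all the prescribed moments come from a single distribution. To see this, take distinct points \(x_1,\dots,x_N\) in the field with \(2^m\) elements and a nontrivial additive character \(\chi\). Let \(p\) be a uniform random polynomial of degree at most five over this field, and let \(\zeta\) be an independent uniform sign. Put

\[
s_i=\zeta s_i^*\chi(p(x_i)).
\]

Let \(y_C^\pm\) indicate \(s_C=\pm3\), and let \(w\) indicate that \(p\) is the zero polynomial. Any six coordinates of \(s\) are independent and uniform. The event \(w=1\) has probability \(\epsilon\), and on it \(s=\zeta s^*\) and all \(y_C^\pm\) vanish. So this distribution has the prescribed moments.

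*The matrix.* List \(1\), the \(s_i\), the \(1-2y_C^\pm\) and \(1-2w\) as a sign vector \(\xi=(\xi_0,\dots,\xi_M)\), with \(\xi_0=1\). Let \(X^0\) be the matrix of prescribed values of \(\mathsf E(\xi_i\xi_j)\). Write \(\Gamma=\sum_{i,j}L_{ij}\xi_i\xi_j\) with \(L\) real symmetric. The number \(L_1=\sum_{i,j}|L_{ij}|\) is polynomially bounded in \(M\), and \(\langle L,X^0\rangle=-\epsilon\).

For each \(i\ge1\) and each imaginary basis unit \(\iota\) of \(\mathbb F\), append to \(\xi\) the coordinate

\[
(3\xi_i+4\iota\xi_0)/5,
\]

which has modulus one. For \(\mathbb F=\mathbb R\) nothing is appended. If necessary, append a copy of \(\xi_0\) to make the length \(n\) even. Write the resulting vector as \(B\xi\), and put \(X=BX^0B^*\).

Each entry of \(X\) involves at most two variables besides \(\xi_0\). Hence \(X\) has unit diagonal and \(|X_{kl}|\le1\). If the instance is solvable, then \(X=\mathsf E[(B\xi)(B\xi)^*]\), which proves (a).

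*Separation.* Suppose that the instance is unsolvable. There is a real linear functional \(\widetilde\Gamma\) on \(\mathcal H_n(\mathbb F)\) such that, for all \(q\in\mathbb F^n\),

\[
\widetilde\Gamma(qq^*)=\sum_{i,j=0}^ML_{ij}\operatorname{Re}(q_i\bar q_j)+L_1\sum_{i,\iota}|5q_{i\iota}-3q_i-4\iota q_0|^2.
\]

Its norm is polynomially bounded in \(n\), and \(\widetilde\Gamma(X)=-\epsilon\). It suffices to show that \(\widetilde\Gamma(qq^*)\ge0\) when all entries of \(q\) have modulus one.

Multiplying \(q\) on the right by a unit scalar, we may assume that \(q_0=1\). Put \(\Delta=\sum_{i=1}^M|\operatorname{Im}q_i|^2\). Since \(|3q_i+4\iota|^2=25+24\operatorname{Re}(q_i\bar\iota)\) and \(|3q_i+4\iota|\le7\),

\[
|5q_{i\iota}-3q_i-4\iota|\ge\big||3q_i+4\iota|-5\big|\ge2|\operatorname{Re}(q_i\bar\iota)|.
\]

Thus the second term of \(\widetilde\Gamma(qq^*)\) is at least \(4L_1\Delta\).

Let \(\xi_i\in\{\pm1\}\) be a sign nearest to \(\operatorname{Re}q_i\). Then \(|\operatorname{Re}q_i-\xi_i|\le|\operatorname{Im}q_i|^2\), and so \(|\operatorname{Re}(q_i\bar q_j)-\xi_i\xi_j|\le3\Delta\). It follows that

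\[
\widetilde\Gamma(qq^*)\ge\Gamma(\xi)-3L_1\Delta+4L_1\Delta\ge0.
\]

This proves (b). □

We can now prove the main complexity result.

**Theorem 4.7.** *Let \(\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}\). There is a constant \(c\) for which the following promise problem is NP-hard under polynomial time many-one reductions. The input is an even \(n\) and rational \(a,b\in\mathcal H_n(\mathbb F)\), with numerators and denominators bounded by \(n^c\), such that*

\[
a+b=S_n,\qquad\langle a,b\rangle>0.
\]

*The task is to distinguish between these cases:*

*(i) the origin is Clarke stationary at scale \(1\) for \((P_{a-\Delta,b+\Delta})\) for every Hermitian \(\Delta\) with \(\|\Delta\|\le n^{-c}\);*

*(ii) it is Clarke stationary at scale \(1\) for no such \(\Delta\).*

*In particular, deciding Clarke stationarity of a given feasible point of SCMPCC is strongly NP-hard, even under SCMPCC-LICQ and with the weak multiplier given.*

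**Proof.** Take \(X\) from Lemma 4.6 and put \(Y_0=\Lambda(X)\). Then \(u^TY_0u=\nu\) by (16). Since \(|X_{kl}|\le1\), we also have \(\|Y_0\|\le\|T\|=\|S\|<1\).

If the instance is solvable, then \(Y_0\in\mathcal Z\subset\mathcal D(S)\). If it is not, let \(Y'\) be the point of \(\mathcal D(S)\) nearest to \(Y_0\), and put \(\delta=\|Y'-Y_0\|\). Then \(\nu-u^TY'u\le\delta\). By (13), (14) and Lemma 4.6,

\[
n^{-6-c_0}\le d(Y_0,\mathcal Z)\le\delta+10n^5\sqrt\delta.
\]

Hence \(\delta\ge n^{-c_1}\) for an absolute integer constant \(c_1\).

Put \(\kappa=n^{-c_1}/4\) and \(\varrho=\kappa/(1700n)\). The entries of \(\Phi\) are explicit trigonometric numbers. We can therefore compute, in polynomial time, a rational Hermitian matrix \(Y\) with polynomially bounded numerators and denominators such that

\[
\|Y-(1-\kappa)Y_0\|\le\varrho.
\]

In the solvable case, convexity and Lemma 4.5 show that \(\mathcal D(S)\) contains the ball of radius \(2\varrho\) about \((1-\kappa)Y_0\). Hence it contains the ball of radius \(\varrho\) about \(Y\). In the unsolvable case,

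\[
d(Y,\mathcal D(S))\ge4\kappa-\kappa-\varrho>\varrho.
\]

Set \(a=(S-Y)/2\) and \(b=(S+Y)/2\). Since \(\|S\|\ge1/2\), we have \(\|Y\|\le(1-\kappa)\|S\|+\varrho<\|S\|\). Thus

\[
\langle a,b\rangle=\tfrac14(\|S\|^2-\|Y\|^2)>0.
\]

By (7), the origin is Clarke stationary for \((P_{a-\Delta,b+\Delta})\) if and only if \(Y+2\Delta\in\mathcal D(S)\). The theorem follows for a sufficiently large constant \(c\). □

Every instance in Theorem 4.7 satisfies the explicit C-stationary inequality strictly. By Theorem 3.5, each is also Clarke stationary at some scale. The hardness comes entirely from prescribing that scale.

## 5. Conclusion.

The explicit C-stationary condition, imposed on each irreducible factor, is the closure of the union of Clarke's conditions over all scales. This gives a precise sense in which it expresses the condition from which it was derived.

At a fixed scale the situation depends on the cone. Clarke's condition is a sign condition for the orthant and a small semidefinite system for second-order cones. For real, complex and quaternionic semidefinite cones it is strongly NP-hard to verify. Hence no explicit expression that can be evaluated in polynomial time exists for SCMPCC in general, unless P = NP.

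Our hardness result needs the biactive rank to grow, and its tolerance is inverse polynomial. It remains open whether the problem is hard with a constant relative tolerance. It would also be useful to know the complexity of Clarke stationarity at all scales simultaneously.
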